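# The price of a hidden liquidity regime in market making

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Campi and Zabaljauregui, a market maker with bounded inventory receives orders at rates that depend on her quotes and on a hidden Markov chain. We bound what she loses by not observing the chain, uniformly in the number of regimes and in the generator.

Suppose that she is risk-neutral up to inventory penalties, that the market is symmetric, and that a stationary regime multiplies both intensities by the same factor $m$. For general decreasing intensities, her optimal long-run profit rate lies between $g(\mathbb Em)$ and $\mathbb Eg(m)$, where $g$ is the rate of the one-regime problem. The lower bound is achieved by quotes that depend only on the inventory. The upper bound holds even if she knows the future of the chain. For exponential intensities and unconstrained spreads, we deduce that full information multiplies the profit rate by at most $\mathbb E[m^2]/(\mathbb Em)^2$. Each value of this constant is best possible, already with two regimes.

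For exponential intensities with a common decay rate, unconstrained spreads and a convex terminal cost, we also treat directional regimes, risk aversion and finite horizons. An explicit factor of extra order flow then lets a market maker who computes no filter match a fully informed one.

## Introduction

A market maker (MM) earns the margins built into her quotes and bears the risk of the inventory she accumulates. Avellaneda and Stoikov [AS] cast this trade-off as a control problem in which orders arrive at rates that decrease with the quoted spreads. If these rates are known and the inventory is bounded, the problem reduces to ordinary differential equations (ODEs). See [GLFT] for exponential intensities, [G] for general ones and [GM] for the long-run behaviour.

Fluctuations in order flow are often modelled by a Markov chain of regimes [CJ, BG]. Campi and Zabaljauregui [CZ] treated the case in which the MM learns about the chain only through her own trades. They derived the filter and characterized the value function as the viscosity solution of an equation on the simplex of beliefs. From a two-regime computation, they concluded that the full information spreads need a sizeable upward correction. More recently, Cao et al. [CSST] bounded the regret from learning a constant price sensitivity, and Moret and Lillo [ML] found in simulations that persistent directional regimes can make one-regime quotes unprofitable.

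These works leave open how much profit a hidden regime can cost, and hence when the equation of [CZ] is worth solving. There are three obstacles to answering this:

- The dimension of that equation grows with the number of regimes.
- The quotes determine what the MM learns, so the law of the filter is not known in advance.
- An informed MM can build a position in one regime and unwind it in another. One-regime problems therefore give no obvious upper bound on her profit.

In this paper we give bounds that involve neither the filter nor the generator. The inventory is bounded throughout.

First, we consider *volume regimes*. The market is symmetric, the MM is risk-neutral up to inventory penalties, and a stationary chain multiplies both intensities by a factor $m$. This is the setting of the numerical section of [CZ], with any number of regimes and any intensity shape allowed in that paper. Theorem 3.1 shows that the long-run profit rates under partial information, full information and perfect foresight of the chain satisfy
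$$g(\mathbb Em)\le\Gamma^{\rm part}\le\Gamma^{\rm full}\le\Gamma^{\rm fore}\le\mathbb Eg(m).$$

Secondly, we bound the curvature of $g$ for a class of smooth intensities (Theorem 4.2). For volume regimes with exponential intensities and unconstrained spreads, this gives
$$\frac{\Gamma^{\rm full}}{\Gamma^{\rm part}}\le1+\frac{\operatorname{Var}m}{(\mathbb Em)^2}.$$
The constant cannot be improved, even against the optimal Bayesian strategy (Theorem 4.5).

Thirdly, for exponential intensities with a common decay rate, unconstrained spreads and a convex terminal cost, we allow directional regimes, risk aversion and any horizon. Theorem 5.2 gives an amount of extra order flow that compensates for not seeing the regime. For example, 6.2% suffices for a risk-neutral MM if the regimes change each intensity by at most a factor of two. We do not prove that this second constant is optimal.

Finally, we return to the example of [CZ] (Section 6). With its parameters, perfect foresight adds less than 0.02% to the long-run profit of the one-regime quotes. We also show that the correction reported there has the wrong sign: in that model, regime uncertainty cannot increase the round-trip margin prescribed by the dynamic programming equation.

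The closest guarantees known to us are the constant-factor bounds for one-sided dynamic pricing of Farias and Van Roy [FV] and Chen and Farias [CF]. Theorem 3.1 is a controlled counterpart of the bounds for queues with doubly stochastic arrivals that grew out of Ross's conjecture [Ros, Rol, CCP]. Its proof borrows the layer decomposition behind rearrangement inequalities for supermodular functions [Lo]. Perfect foresight is a standard information relaxation [BSS]. Measuring an advantage by the extra demand that offsets it follows Bulow and Klemperer [BK].

## 1 Setting and main assumptions

### 1.1 Description of the model

We use the model of [CZ]. The regime $Y$ is a Markov chain on $\{1,\dots,k\}$ with generator $Q=(q_{ij})$. The reference price is $S_t=s_0+\mu t+\sigma W_t$. The inventory $N_t=n_0+N^-_t-N^+_t$ takes values in $I=\{-N^*,\dots,N^*\}$, where $1\le N^*<\infty$. We write $n'\sim n$ if $n,n'\in I$ and $|n-n'|=1$.

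The MM chooses spreads $\delta^\pm_t\in[\delta_*,\delta^*]\cap\mathbb R$, and $N^\pm$ has intensity
$$\Lambda^\pm_{Y_{t^-}}(\delta_t^\pm)\,\mathbf 1_{\{\mp N_{t^-}<N^*\}}.$$
Each $\Lambda_i^\pm$ is positive, continuous and nonincreasing. If $\delta^*=\infty$, we require $\delta\Lambda^\pm_i(\delta)\to0$ as $\delta\to\infty$. The spreads are *unconstrained* if $-\delta_*=\delta^*=\infty$.

Net of initial wealth, the penalized profit and loss is
$$P_T=\int_0^T\big(\delta^-_t\,dN^-_t+\delta^+_t\,dN^+_t+N_t\,dS_t-c(N_t)\,dt\big)-\ell(N_T),$$
where $c(n)=\frac12\sigma^2\zeta n^2$, $\zeta\ge0$ and $\ell\ge0$. The MM maximizes $\mathbb E\,U_\gamma(P_T)$, with $U_\gamma(x)=(1-e^{-\gamma x})/\gamma$ for $\gamma>0$ and $U_0(x)=x$.

### 1.2 Levels of information

All strategies are bounded and predictable. We distinguish four nested classes:

- A *blind* strategy is a deterministic function of $(t,N_{t^-})$.
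- Under *partial information*, the MM observes $N$ and $W$.
- Under *full information*, she also observes $Y$.
- Under *foresight*, she knows the whole path of $Y$ at time zero.

As in [CZ, Section 1.4], a strategy acts through a change of a reference probability under which $Y$, $N$ and $W$ are independent. By this independence, the construction also works when the path of $Y$ is added to the initial sigma algebra, and it leaves the law of $Y$ unchanged.

We denote the values by $V^{\rm blind}\le V^{\rm part}\le V^{\rm full}\le V^{\rm fore}$, and set $\Gamma^\bullet=\limsup_{T\to\infty}V^\bullet(T)/T$. The following assumptions are in force in Sections 2–4.

**Assumptions 1.1 (Volume regimes).** *We have $\gamma=\mu=0$ and $\Lambda_i^\pm=m_i\Lambda$, with $m_i>0$. The generator is constant and $Y$ is stationary, with law $\nu$.*

We write $m$ for a random variable equal to $m_i$ with probability $\nu_i$. Its mean is $\bar m$, and $m_{\min}$, $m_{\max}$ are the smallest and largest of the $m_i$.

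## 2 The one-regime problem

Let
$$H(d)=\sup_\delta\Lambda(\delta)(\delta+d).$$
The supremum is attained, and the maximizers stay bounded when $d$ does (see the proof of [CZ, Lemma 4.1.1]). Let $\bar\delta(d)$ be the smallest maximizer, which is a Borel function of $d$, and set $\lambda(d)=\Lambda(\bar\delta(d))>0$. Then
$$H(d')\ge H(d)+\lambda(d)(d'-d).\tag{2.1}$$
Hence $H$ is convex, strictly increasing and unbounded above, and $\lambda$ is nondecreasing.

For $\theta:I\to\mathbb R$, put $D_n=\theta(n)-\theta(n+1)$ and
$$G\theta(n)=\sum_{n'\sim n}H\big(\theta(n')-\theta(n)\big)=H(-D_n)+H(D_{n-1}).$$
The first term on the right is absent at $n=N^*$, and the second at $n=-N^*$. If $\theta$ is even, so is $G\theta$, and $D_{-n-1}=-D_n$.

**Lemma 2.1.** *For each $y\ge0$ there is a unique pair $(\rho(y),\theta^y)$, with $\theta^y$ even and $\theta^y(0)=0$, such that*
$$G\theta^y-yc=\rho(y)\quad\text{on }I.\tag{2.2}$$
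*Let $\xi^y$ be the invariant law of the irreducible generator*
$$L^yf(n)=\sum_{n'\sim n}\lambda\big(\theta^y(n')-\theta^y(n)\big)\big(f(n')-f(n)\big),$$
*and let $\bar c(y)=\xi^y(c)$. Then:*

*(i) the differences $D^y_n$ of $\theta^y$ are nondecreasing in $y$, for $0\le n<N^*$;*

*(ii) $\bar c$ is nonincreasing, and $\rho(z)=\rho(y)-\int_y^z\bar c(u)\,du$.*

*Proof.* See Appendix A. ∎

For $x>0$, define $g(x)=x\rho(1/x)$, so that
$$x\,G\theta^{1/x}-c=g(x).\tag{2.3}$$
By Dynkin's formula, $g(x)$ is the optimal long-run profit rate when both intensities equal $x\Lambda$. It is attained by the *one-regime quotes at level $x$*,
$$\delta^\pm(n)=\bar\delta\big(\theta^{1/x}(n\mp1)-\theta^{1/x}(n)\big).$$

**Lemma 2.2.** *Suppose $H\in C^2$. Write $\theta,L,\xi$ for the objects above at $y=1/x$, and use a dot for $d/dx$. Then $g$ and $\theta$ are $C^2$ in $x$, and*
$$G\theta+xL\dot\theta=g'(x),\qquad g'(x)=\xi(G\theta),\tag{2.4}$$
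$$g''(x)=x\sum_n\xi(n)\sum_{n'\sim n}H''\big(\theta(n')-\theta(n)\big)\big(\dot\theta(n')-\dot\theta(n)\big)^2.\tag{2.5}$$

*Proof.* See Appendix A. ∎

## 3 Bounds for the value function

**Theorem 3.1.** *Under Assumptions 1.1, there is a constant $C$ such that, for all $T$ and $n_0$,*
$$T\,g(\bar m)-C\le V^{\rm blind}\le V^{\rm part}\le V^{\rm full}\le V^{\rm fore}\le T\,\mathbb Eg(m)+C.$$
*The one-regime quotes at level $\bar m$ achieve the lower bound. The constant depends on the regimes only through $m_{\min}$, $\bar m$ and $m_{\max}$.*

The upper bound follows from an inequality for each path of the regime. Put $y_0=1/m_{\max}$ and $y_1=1/m_{\min}$, and let $\operatorname{osc}$ denote the maximum minus the minimum.

**Proposition 3.2.** *Let $t\mapsto m(t)\in[m_{\min},m_{\max}]$ be deterministic and piecewise constant. With $\gamma=\mu=0$ and both intensities equal to $m(t)\Lambda$, every strategy satisfies*
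$$\mathbb EP_T\le\int_0^Tg(m(t))\,dt+\operatorname{osc}\theta^{y_0}+\operatorname{osc}\theta^{y_1}.$$

*Proof.* Measured per unit of order flow, the running penalty has weight $1/m(t)$. We treat this weight as a free parameter and raise it one layer at a time.

For a piecewise constant $w:[0,T]\to[y_0,y_1]$, consider the problem with intensities $m(t)\Lambda$, running penalty $m(t)w(t)c(n)$ and terminal reward $\theta^{y_0}$. Its dynamic programming equation is
$$-\partial_tv^w=m(t)\big(Gv^w-w(t)c\big),\qquad v^w(T,\cdot)=\theta^{y_0}.\tag{3.1}$$

*Step 1: a smaller penalty gives less skewed quotes.* We solve (3.1) among even functions. For $0\le n<N^*$, the differences $D_n(t)$ of $v^w$ satisfy
$$-\partial_tD_n=m(t)\Big[H(-D_n)+H(D_{n-1})-H(-D_{n+1})-H(D_n)+w(t)\big(c(n+1)-c(n)\big)\Big].$$
Here $D_{-1}=-D_0$, and the term in $D_{N^*}$ is absent.

The right-hand side is locally Lipschitz, and its $n$-th component is nondecreasing in $w$ and in the coordinates other than $D_n$. By Kamke's theorem [W, §10], such a system preserves the order between subsolutions and supersolutions, here backwards in time. The constant vector $D^y$ solves the system for $w\equiv y$, and $D^{y_0}\le D^y$ by Lemma 2.1(i). Therefore
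$$y_0\le w\le y\quad\Longrightarrow\quad D^{y_0}_n\le D_n(t)\le D^y_n\qquad(0\le n<N^*).\tag{3.2}$$
In particular, (3.1) has a global solution. By Dynkin's formula, $v^w$ is the value function, and the quotes $\bar\delta(v^w(t,n\mp1)-v^w(t,n))$ are optimal.

*Step 2: a smaller penalty gives a larger inventory.* Suppose $w\le y$, and run these optimal quotes from $N_0=N^*$. Then $|N|$ is a birth–death chain. Its upward rate at $n$ is $m(t)\lambda(-D_n(t))$, doubled at $n=0$, and its downward rate is $m(t)\lambda(D_{n-1}(t))$.

Let $X$ have generator $m(t)L^y$ and initial law $\xi^y$, so that $X_t$ has law $\xi^y$ for all $t$. By (3.2), the upward rates of $|N|$ are at least those of $|X|$, and its downward rates are at most those of $|X|$.

Let the two chains move independently while they are apart. When they coincide, couple them so that each upward jump of $|X|$ is also one of $|N|$, and each downward jump of $|N|$ is also one of $|X|$. Then $|N_t|\ge|X_t|$ for all $t$, and so
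$$\mathbb E\,c(N_t)\ge\bar c(y)\qquad(0\le t\le T).\tag{3.3}$$

*Step 3: summing the layers.* Let $J(w)=v^w(0,N^*)$, and now take $w=1/m(\cdot)$. For $y_0\le y<y'\le y_1$, use the optimal strategy for the weight $w\wedge y'$ in the problem with weight $w\wedge y$. By (3.3),
$$J(w\wedge y)\ge J(w\wedge y')+\bar c(y')\int_0^Tm(t)\big(w(t)\wedge y'-w(t)\wedge y\big)\,dt.$$
Sum over a partition of $[y_0,y_1]$ and let its mesh tend to zero. The Riemann sums converge uniformly in $t$, because $\bar c$ is monotone. Hence
$$J(w)\le J(y_0)-\int_0^Tm(t)\int_{y_0}^{w(t)}\bar c(y)\,dy\,dt.$$
By (2.2), $J(y_0)=\theta^{y_0}(N^*)+\rho(y_0)\int_0^Tm(t)\,dt$. Lemma 2.1(ii) now gives
$$J(w)\le\theta^{y_0}(N^*)+\int_0^Tm(t)\rho(w(t))\,dt=\theta^{y_0}(N^*)+\int_0^Tg(m(t))\,dt.$$

Finally, (3.2) gives $v^w(0,n_0)\le J(w)+\operatorname{osc}\theta^{y_1}$. Since $-\ell\le\theta^{y_0}-\min\theta^{y_0}$, we also have $\mathbb EP_T\le v^w(0,n_0)-\min\theta^{y_0}$. The claim follows. ∎

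*Proof of Theorem 3.1.* For the upper bound, condition on $Y$, apply Proposition 3.2 to $m(t)=m_{Y_t}$, and use stationarity.

For the lower bound, let $\theta,L,\xi$ correspond to $y=1/\bar m$, and use the one-regime quotes at level $\bar m$. Margins accrue at the expected rate $m_{Y_t}R(N_t)$, where $R=G\theta-L\theta$.

Given $Y$, the inventory has generator $m_{Y_t}L$, so its transition matrix over $[0,t]$ is $\exp(L\int_0^tm_{Y_u}du)$. Since $m_{Y_u}\ge m_{\min}$, its law converges to $\xi$ exponentially fast, uniformly over paths of $Y$. Thus
$$\mathbb E[P_T\mid Y]=\int_0^T\big(m_{Y_t}\xi(R)-\xi(c)\big)\,dt+O(1),$$
uniformly in $T$ and $Y$. The integrand has expectation $\xi(\bar mG\theta-c)=g(\bar m)$. ∎

*Remark.* The Markov property of $Y$ was not used. The theorem holds for any stationary exogenous regime with piecewise constant paths in $[m_{\min},m_{\max}]$.

*Remark.* For $\Lambda(\delta)=ae^{-b\delta}$ and unconstrained spreads, the substitution $\psi=e^{b\theta}$ of [GLFT] turns (2.3) into
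$$b\,g(x)=\lambda_{\max}\Big(\frac{xa}{e}\,\mathsf A-b\operatorname{diag}(c)\Big),\tag{3.4}$$
where $\mathsf A$ is the adjacency matrix of $I$. In this case a bound like Proposition 3.2 also follows by taking norms of exponentials of symmetric matrices. That argument is not available for general intensities.

*Remark.* The theorem does not extend to directional regimes. In the exponential case, let two equally likely regimes multiply the bid and ask intensities by $(h,1)$ and $(1,h)$, with $h>1$. A diagonal conjugation of the matrix shows that each regime, if frozen, has profit rate $g(\sqrt h)$. This is smaller than the rate $g((1+h)/2)$ of the averaged intensities, so the two bounds would be in the wrong order.

## 4 The price of partial information

### 4.1 A moment bound

We now bound the gap in Theorem 3.1 by moments of $m$. Let $d^*=\max_nD_n^{y_1}$.

**Assumptions 4.1 (Curvature).** *We have $\delta^*=\infty$ and $H\in C^2$. There are constants $0<b_-\le b_+$ such that $b_-\le H''/H'\le b_+$ on $(-\infty,d^*]$. We set $r=b_+/b_-$.*

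With unconstrained spreads, $\Lambda(\delta)=ae^{-b\delta}$ gives $H(d)=\frac a{be}e^{bd}$, so $r=1$. The logistic intensity $a/(1+a'e^{b\delta})$ is also covered, since it has $H''/H'=b/(1+bH/a)^2$.

**Theorem 4.2.** *Under Assumptions 1.1 and 4.1, let $p=1+r^2$ and $\kappa=(\mathbb Em^p)^{1/p}/\bar m$. Then*
$$\Gamma^{\rm fore}\le g(\kappa\bar m)\le\kappa^{1+r}g(\bar m).$$

*Proof.* Fix $x\ge m_{\min}$ and use the notation of Lemma 2.2. Since $\delta^*=\infty$, we have $H>0$ and $H(-\infty)=H'(-\infty)=0$. We may therefore account for the absent boundary terms by setting $D_{N^*}=\infty$ and $D_{-N^*-1}=-\infty$. Integrating $H''\le b_+H'$ gives
$$H'\le b_+H,\qquad H''\le b_+^2H\qquad\text{on }(-\infty,d^*].\tag{4.1}$$

*Step 1: $\theta$ is strictly concave.* For $1\le n\le N^*$, (2.3) gives $G\theta(n)\ge G\theta(n-1)$, that is,
$$H(D_{n-1})-H(D_{n-2})\ge H(-D_{n-1})-H(-D_n).$$
So $D_n>D_{n-1}$ implies $D_{n-1}>D_{n-2}$. Starting from $n=N^*$ and using evenness, we find that $D_n$ is strictly increasing in $n$. By Lemma 2.1(i), all the finite $D_n$ lie in $[-d^*,d^*]$.

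*Step 2: sensitivity to the level of liquidity.* Put $z_n=x(\dot\theta(n+1)-\dot\theta(n))$ and
$$A_n=H(-D_n),\quad A_n'=H'(-D_n),\quad B_n=H(D_{n-1}),\quad B_n'=H'(D_{n-1}).$$
By Step 1, $A_n$ and $A'_n$ decrease in $n$, while $B_n$ and $B_n'$ strictly increase. Equation (2.4) reads
$$A_n+B_n+A'_nz_n-B'_nz_{n-1}=g'(x).\tag{4.2}$$

Let $Z=\max_n|z_n|$. Since $z_{-n-1}=-z_n$, there is an $n$ with $z_n=Z$. Subtract (4.2) at $n+1$ from (4.2) at $n$, and use $z_{n\pm1}\le Z$. This gives
$$(A'_n-A'_{n+1}+B'_{n+1}-B'_n)Z\le A_{n+1}-A_n+B_{n+1}-B_n.$$
Consequently,
$$(B'_{n+1}-B'_n)Z\le\int_{D_{n-1}}^{D_n}H'\le\frac1{b_-}\int_{D_{n-1}}^{D_n}H''=\frac{B'_{n+1}-B'_n}{b_-},$$
and $Z\le1/b_-$.

*Step 3: conclusion.* By (2.4), (2.5) and (4.1),
$$xg''(x)\le Z^2b_+^2\,\xi(G\theta)\le r^2g'(x).$$
Thus $x^{1-p}g'(x)$ is nonincreasing, so $u\mapsto g(u^{1/p})$ is concave on $[m_{\min}^p,\infty)$. Theorem 3.1 and Jensen's inequality give $\Gamma^{\rm fore}\le\mathbb Eg(m)\le g(\kappa\bar m)$.

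At $n=0$, (2.3) gives $g(x)=2xA_0>0$. Equations (4.2) and (4.1) give $g'(x)=2A_0+2A_0'z_0\le2(1+r)A_0$. Hence $xg'\le(1+r)g$, and integrating from $\bar m$ to $\kappa\bar m$ completes the proof. ∎

**Corollary 4.3.** *Under Assumptions 1.1, let $\Lambda$ be exponential and the spreads unconstrained. Put $v=\operatorname{Var}(m)/\bar m^2$. Then, for all $k$, $Q$, $N^*$ and $\zeta$,*
$$\Gamma^{\rm full}\le\Gamma^{\rm fore}\le(1+v)\,g(\bar m)\le(1+v)\,\Gamma^{\rm part}.$$
*Moreover, a blind MM whose intensities are multiplied by $\sqrt{1+v}$ can earn a long-run rate of at least $\Gamma^{\rm fore}$.*

*Proof.* Take $r=1$ in Theorem 4.2. For the last claim, apply Theorem 3.1 to the multiplied intensities. ∎

### 4.2 Optimality of the bounds

To show that the bounds are sharp, we must control every partial information strategy, including those that trade in order to learn. For $\pi$ in the simplex, put
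$$\hat m(\pi)=\sum_i\pi_im_i,\qquad\pi_i'=\frac{\pi_im_i}{\hat m(\pi)}.$$
By [CZ, Propositions 2.1.1 and 2.1.2], the observable intensities are $\hat\lambda_t^\pm=\hat m(\Pi_{t^-})\Lambda(\delta_t^\pm)\mathbf 1_{\{\mp N_{t^-}<N^*\}}$, where the filter $\Pi$ solves
$$d\Pi_t=\Pi_tQ\,dt+(\Pi'_{t^-}-\Pi_{t^-})\sum_\pm\big(dN^\pm_t-\hat\lambda^\pm_t\,dt\big).$$
For a function $\Theta(n,\pi)$ that is $C^1$ on the closed simplex, and for any $\theta(n,i)$, define
$$\mathcal H\Theta(n,\pi)=\nabla\Theta(n,\pi)\cdot\pi Q-c(n)+\hat m(\pi)\sum_{n'\sim n}H\Big(\Theta(n',\pi')-\Theta(n,\pi)-\nabla\Theta(n,\pi)\cdot(\pi'-\pi)\Big),\tag{4.3}$$
$$\mathcal F\theta(n,i)=\sum_jq_{ij}\theta(n,j)-c(n)+m_i\sum_{n'\sim n}H\big(\theta(n',i)-\theta(n,i)\big).$$

**Lemma 4.4.** *We have $\Gamma^{\rm part}\le\max\mathcal H\Theta$ and $\min\mathcal F\theta\le\Gamma^{\rm full}\le\max\mathcal F\theta$.*

*Proof.* Apply Dynkin's formula to the running profit plus $\Theta(N_t,\Pi_t)$, or plus $\theta(N_t,Y_t)$. By the definition of $H$, the drift is at most $\mathcal H\Theta$, or $\mathcal F\theta$, respectively. In the second case equality holds for the quotes $\bar\delta(\theta(n\mp1,i)-\theta(n,i))$. The terms at times $0$ and $T$ are bounded. ∎

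**Theorem 4.5.** *Let $\Lambda$ be exponential and the spreads unconstrained. Fix $v>0$ and $0<\kappa<\sqrt{1+v}$. There is a model satisfying Assumptions 1.1, with $k=2$, $N^*=1$ and $\operatorname{Var}(m)/\bar m^2=v$, in which*
$$\Gamma^{\rm full}>\kappa^2\,\Gamma^{\rm part}.$$
*In this model, a partially informed MM whose intensities are multiplied by $\kappa$ still earns a long-run rate below $\Gamma^{\rm full}$.*

*Proof.* By changing the unit of price and rescaling the $m_i$, we may assume $H(d)=e^d$. Take $N^*=1$ and fix an irreducible $Q$. Put $c_1=c(1)$ and
$$F(\pi)=\hat m(\pi)\exp\Big(\sum_i\pi'_i\log m_i\Big).$$
We claim that
$$\liminf_{c_1\to\infty}c_1\Gamma^{\rm full}\ge2\,\mathbb Em^2,\qquad\limsup_{c_1\to\infty}c_1\Gamma^{\rm part}\le2F(\nu).\tag{4.4}$$
Fix $\eta>0$.

*Full information.* By irreducibility, there is a vector $\chi$ with $(Q\chi)_i=2e^{-\eta}(\mathbb Em^2-m_i^2)$. Set
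$$\theta(0,i)=\chi_i/c_1,\qquad\theta(\pm1,i)=\log(m_i/c_1)-\eta.$$
As $c_1\to\infty$,
$$\mathcal F\theta(\pm1,i)=(e^\eta-1)c_1+O(1),\qquad\mathcal F\theta(0,i)=\frac{2e^{-\eta}\,\mathbb Em^2}{c_1}+O(c_1^{-2}).$$
Lemma 4.4 gives the first half of (4.4) when $\eta\to0$.

*Partial information.* Define
$$\varphi(\pi)=2e^\eta\int_0^\infty\big(F(\pi e^{tQ})-F(\nu)\big)\,dt.$$
The semigroup $e^{tQ}$ sends row vectors of zero sum to zero exponentially fast. Hence $\varphi$ is $C^1$ on the simplex, and $\nabla\varphi\cdot\pi Q=2e^\eta(F(\nu)-F(\pi))$. Set
$$\Theta(0,\pi)=\varphi(\pi)/c_1,\qquad\Theta(\pm1,\pi)=\sum_i\pi_i\log(m_i/c_1)+\eta.$$
Uniformly in $\pi$,
$$\mathcal H\Theta(0,\pi)=\frac{\nabla\varphi\cdot\pi Q+2e^\eta F(\pi)}{c_1}+O(c_1^{-2})=\frac{2e^\eta F(\nu)}{c_1}+O(c_1^{-2}).$$

At $n=\pm1$ the function $\Theta$ is affine, so the argument of $H$ in (4.3) is $\Theta(0,\pi')-\Theta(\pm1,\pi')$. Jensen's inequality gives
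$$\hat m\exp\Big(-\sum_i\pi'_i\log m_i\Big)\le\hat m\sum_i\frac{\pi_i'}{m_i}=1.$$
Therefore $\mathcal H\Theta(\pm1,\pi)\le(e^{-\eta}-1)c_1+O(1)$, which is negative for large $c_1$. Lemma 4.4 gives the second half of (4.4).

*Choice of the regimes.* For small $\alpha>0$, let $\nu=(1-\alpha,\alpha)$ and
$$m_1=1-\sqrt{\frac{v\alpha}{1-\alpha}},\qquad m_2=1+\sqrt{\frac{v(1-\alpha)}\alpha}.$$
Then $\bar m=1$ and $\mathbb Em^2=1+v$, while $F(\nu)=\exp\mathbb E[m\log m]\to1$ as $\alpha\to0$. Fix $\alpha$ with $\kappa^2F(\nu)<1+v$. Multiplying all the $m_i$ by $\kappa$ multiplies $F$ by $\kappa^2$. Both assertions now follow from (4.4) for large $c_1$. ∎

This example needs rare bursts of liquidity and a large penalty. When the regimes are close to each other, the gap in Theorem 3.1 is attained to leading order for every smooth Hamiltonian, penalty and inventory limit.

**Proposition 4.6.** *Under Assumptions 1.1, suppose $H\in C^2$. Let $Q=sQ_0$ with $Q_0$ irreducible and $s>0$. Let $m_i=\bar m+\varepsilon f_i$, where $\nu(f)=0$. Then*
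$$\lim_{s\to0}\lim_{\varepsilon\to0}\frac{\Gamma^{\rm full}-\Gamma^{\rm part}}{\varepsilon^2}=\frac12\,g''(\bar m)\,\nu(f^2)=\lim_{\varepsilon\to0}\frac{\mathbb Eg(m)-g(\bar m)}{\varepsilon^2}.$$

*Proof.* See Appendix A. ∎

## 5 Directional regimes and risk aversion

In this section we replace Assumptions 1.1 by the following.

**Assumptions 5.1 (Exponential intensities).** *We have $\Lambda^\pm_i(\delta)=a_i^\pm e^{-b\delta}$, the spreads are unconstrained, and $\ell$ is convex. For some $h>1$, we have $a_i^+\le ha_j^+$ and $a_i^-\le ha_j^-$ for all $i,j$.*

The horizon, the initial state, $\mu$, $\gamma\ge0$ and $\zeta\ge0$ are arbitrary, and $Q$ may depend continuously on time.

Let $\beta=\gamma/b$ and $C_\beta=\max_ue^{-u}U_\beta(u)$. Put $\tilde c(n)=\frac12\sigma^2(\gamma+\zeta)n^2-\mu n$. By [CZ, Theorems 4.2.2 and 4.4.1], the full information value given $Y_0=i$ is $U_\gamma(\theta(0,n_0,i))$, where $\theta$ is the unique $C^1$ solution of
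$$-\partial_t\theta(t,n,i)=-\tilde c(n)+\sum_{j\ne i}q_{ij}U_\gamma\big(\theta(t,n,j)-\theta(t,n,i)\big)+\frac{C_\beta}b\Big(a_i^-e^{-bD^i_n}+a_i^+e^{bD^i_{n-1}}\Big)\tag{5.1}$$
with $\theta(T,n,i)=-\ell(n)$. Here $D^i_n=\theta(t,n,i)-\theta(t,n+1,i)$, with the conventions $D^i_{N^*}=\infty$ and $D^i_{-N^*-1}=-\infty$.

Let $u_*>0$ be the solution of $U_\beta(u_*+\log h)=hU_\beta(u_*)$, and set $K_\beta(h)=C_\beta e^{u_*}/U_\beta(u_*)$. Explicitly,
$$K_0(h)=\frac{(h-1)\,h^{1/(h-1)}}{e\log h},\qquad K_\beta(h)=\frac{\beta\,(h-1)^{-1/\beta}}{1-h^{-\beta}}\Big(\frac{h-h^{-\beta}}{1+\beta}\Big)^{1+1/\beta}\quad(\beta>0).$$
The number $K_0(h)$ is Specht's ratio [Sp]. It is the largest ratio of the arithmetic to the geometric mean for a law on $[1,h]$, and it is attained by a law on $\{1,h\}$. For instance, $K_0(2)<1.062$.

**Theorem 5.2.** *Under Assumptions 5.1, consider a MM whose intensities are multiplied by $K_\beta(h)$ and who uses the blind strategy*
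$$\delta^\pm(t,n)=\frac{u_*}b-\min_j\big(\theta(t,n\mp1,j)-\theta(t,n,j)\big).$$
*Given any initial regime, her expected utility is at least the full information value in the original market.*

The proof rests on the fact that the full information quotes of different regimes stay within a fixed distance of each other, whatever the generator.

**Lemma 5.3.** *Under Assumptions 5.1, $|D_n^i-D_n^j|\le(\log h)/b$ for all $t,i,j$ and $-N^*\le n<N^*$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 5.2.* Let $X_t$ be the penalized profit up to time $t$, without the terminal cost, plus $\theta(t,N_t,Y_t)$. Then $X_T=P_T$. Put $d^\pm=\theta(t,n\mp1,i)-\theta(t,n,i)$.

By Itô's formula and (5.1), the drift of $U_\gamma(X_t)$ in state $(n,i)$ is $e^{-\gamma X_t}$ times the sum, over the sides on which she can trade, of
$$a_i^\pm\Big(K_\beta(h)\,e^{-b\delta^\pm}U_\gamma(\delta^\pm+d^\pm)-\frac{C_\beta}be^{bd^\pm}\Big).$$
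By Lemma 5.3, $b(\delta^\pm+d^\pm)=u_*+z$ for some $z\in[0,\log h]$. The last expression is therefore a positive multiple of
$$U_\beta(u_*+z)-e^zU_\beta(u_*).$$
This function of $z$ is concave and vanishes at $0$ and $\log h$, so it is nonnegative between them.

The quotes, intensities and inventory are bounded, so $X_t$ has all exponential moments, uniformly on $[0,T]$. The martingale terms thus have mean zero, and $\mathbb E[U_\gamma(P_T)\mid Y_0=i]\ge U_\gamma(\theta(0,n_0,i))$. ∎

*Remark.* For $\gamma=0$, no multiplier $\kappa<\sqrt{K_0(h)}$ works in all models, even with the optimal partial information strategy. Indeed, $\mathbb Em^2/F(\nu)$ is the ratio of the arithmetic to the geometric mean of $m$ under $\nu'$. It equals $K_0(h)$ for a suitable law on $\{1,h\}$, and (4.4) then applies. The best multiplier therefore lies between $\sqrt{K_0(h)}$ and $K_0(h)$. We do not determine it.

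## 6 The two-regime example revisited

### 6.1 The size of the loss

Table 1 of [CZ] has $a=2$, $b=25$, $N^*=3$, $\mu=0$ and $bc(n)=0.0125\,n^2$. The factor $m$ equals $1$ or $5$, with equal stationary probabilities. The spread limits $\pm10$ do not bind for the one-regime quotes, so (3.4) applies.

We use Temple's inequality. Let $M$ be symmetric and let $\psi$ be a unit vector, with $E=\langle\psi,M\psi\rangle$. If the second largest eigenvalue of $M$ is at most $\tau<E$, then $(M-\lambda_{\max})(M-\tau)\ge0$, and hence
$$E\le\lambda_{\max}\le E+\frac{|M\psi|^2-E^2}{E-\tau}.$$

Apply this to the matrix in (3.4), restricted to even vectors, with $\psi(n)=\frac12\cos(\pi n/8)$. Writing $s=2x/e$, we may take $\tau=2s\cos(3\pi/8)$, and
$$E=2s\cos(\pi/8)-0.02607\ldots,\qquad|M\psi|^2-E^2<9.4\times10^{-4}.$$
The denominator $E-\tau$ exceeds $0.77$ at $x=1$ and $3.95$ at $x=5$. Also, $E$ is affine in $x$ and exceeds $4.05$ at $x=3$. Theorem 3.1 therefore gives
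$$\frac{\Gamma^{\rm fore}-g(3)}{g(3)}\le\frac{9.4\times10^{-4}}{2\times4.05}\Big(\frac1{0.77}+\frac1{3.95}\Big)<2\times10^{-4}.$$
In the long run, no information about the regime improves on the one-regime quotes by as much as 0.02%.

### 6.2 The sign of the correction

Let $\gamma=0$ and $\Lambda^\pm_i(\delta)=m_iae^{-b\delta}$, with any $k$, $Q$ and $T$. The *round-trip margin* $\delta^-(n)+\delta^+(n+1)$ is the sum of the margins for buying a unit at inventory $n$ and selling it at inventory $n+1$. Under full information, and before any spread limits are applied, it equals $2/b$.

Let $\Theta(t,n,\pi)$ be the partial information value function. The quotes $\hat\delta^\pm$ proposed in [CZ] are the maximizers in (4.3). We again take them before spread limits are applied.

**Proposition 6.1.** *In this setting, $\Theta(t,n,\cdot)$ is convex. At every $\pi$ where $\Theta(t,n,\cdot)$ and $\Theta(t,n+1,\cdot)$ are differentiable,*
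$$\hat\delta^-(t,n,\pi)+\hat\delta^+(t,n+1,\pi)=\frac2b-\mathcal B_n-\mathcal B_{n+1}\le\frac2b,$$
*where $\mathcal B_n=\Theta(t,n,\pi')-\Theta(t,n,\pi)-\nabla\Theta(t,n,\pi)\cdot(\pi'-\pi)$.*

*Proof.* A strategy is a functional of the observations, and its expected profit is affine in the initial law of $Y$. So $\Theta$ is a supremum of affine functions, and $\mathcal B_n\ge0$. The maximizer of $e^{-b\delta}(\delta+d)$ is $1/b-d$. Omitting $t$, we obtain
$$\hat\delta^-(n,\pi)=\tfrac1b-\Theta(n+1,\pi')+\Theta(n,\pi')-\mathcal B_n,$$
$$\hat\delta^+(n+1,\pi)=\tfrac1b-\Theta(n,\pi')+\Theta(n+1,\pi')-\mathcal B_{n+1}.$$
Adding the two identities proves the claim. ∎

The term $\mathcal B_n$ is a discount that the MM offers for the information carried by a trade. Price experimentation by dealers is a known theme in market microstructure [LM].

In a symmetric market, $\hat\delta^-(n)=\hat\delta^+(-n)$, so Proposition 6.1 says that $\hat\delta^+(n)+\hat\delta^+(1-n)\le2/b$. Section 5.1 of [CZ] reports a deviation in the opposite direction. The discrepancy appears to come from equations (5.0.1) and (5.0.2) there, which carry a factor 2 in front of the terms in $\theta_\pi$. Specializing (4.3) to two regimes gives a factor 1, in agreement with the filter equation in Section 5.2 of that paper. The results of [CZ] that we use are not affected.

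## A Additional proofs

**Proof of Lemma 2.1.** We solve (2.2) from the boundary inwards, with $\rho$ as a parameter:
$$H(D_{N^*-1})=\rho+yc(N^*),\qquad H(D_{n-1})=\rho+yc(n)-H(-D_n)\quad(1\le n<N^*).$$
The function $H$ is an increasing homeomorphism from $\mathbb R$ onto $(H(-\infty),\infty)$. By downward induction, each $D_n(\rho)$ is an increasing homeomorphism from an interval $(\rho_n,\infty)$ onto $\mathbb R$, where $\rho_n\ge-\infty$. The remaining equation is $\rho-2H(-D_0(\rho))=0$. Its left-hand side increases strictly and continuously from $-\infty$ to $\infty$, so it has exactly one root.

(i) Let $y<y'$, and suppose that $D^y_n>D^{y'}_n$ for some $n\ge0$. Let $j,\dots,l$ be a maximal run of consecutive nonnegative indices with this property. Since $H$ is strictly increasing,
$$G\theta^y(j)<G\theta^{y'}(j),\qquad G\theta^y(l+1)>G\theta^{y'}(l+1).$$
This includes the cases $j=0$ and $l+1=N^*$. Subtracting and using (2.2) gives $(y-y')(c(l+1)-c(j))>0$, which is impossible.

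(ii) By (2.1), $G\theta^z\ge G\theta^y+L^y(\theta^z-\theta^y)$. Averaging under $\xi^y$ gives $\rho(z)\ge\rho(y)-\bar c(y)(z-y)$. So $\rho$ is convex with subgradient $-\bar c$, which proves both assertions. ∎

**Proof of Lemma 2.2.** Here $\lambda=H'$. The linearization of (2.3) in $(\theta,g)$ is $(f,s)\mapsto xLf-s$, acting on even $f$ with $f(0)=0$ and on $s\in\mathbb R$. It is injective because $L$ is irreducible, so it is a bijection onto the even functions. The implicit function theorem and the uniqueness in Lemma 2.1 give the stated regularity.

Differentiating (2.3) once gives the first identity in (2.4). Differentiating again gives
$$2L\dot\theta(n)+xL\ddot\theta(n)+x\sum_{n'\sim n}H''\big(\theta(n')-\theta(n)\big)\big(\dot\theta(n')-\dot\theta(n)\big)^2=g''(x).$$
Average both identities under $\xi$. ∎

**Proof of Proposition 4.6.** Let $\theta,L,\xi$ correspond to the level $\bar m$, and write $H''_{nn'}=H''(\theta(n')-\theta(n))$. Fix $s$ and define
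$$\chi(n,i)=\int_0^\infty(e^{t\bar mL}G\theta)(n)\,(e^{tQ}f)_i\,dt,\qquad\chi(n,\pi)=\sum_i\pi_i\chi(n,i).$$
Then $(\bar mL+Q)\chi(n,i)=-f_i\,G\theta(n)$ and $\chi(n,\nu)=0$. Put
$$\Phi(n,\pi)=\sum_i\pi_if_i\,L\chi(n,i)+\frac{\bar m}2\sum_{n'\sim n}H''_{nn'}\big(\chi(n',\pi)-\chi(n,\pi)\big)^2.$$

Let $\psi(n,\pi)$ be $C^1$ in $\pi$. We have $\hat m\pi'_i=\pi_i(\bar m+\varepsilon f_i)$ and $\pi'-\pi=O(\varepsilon)$, and $\chi$ is affine in $\pi$. In the Taylor expansion of (4.3), the terms of order $\varepsilon$ cancel by the equation for $\chi$. Uniformly in $(n,\pi)$, we are left with
$$\mathcal H(\theta+\varepsilon\chi+\varepsilon^2\psi)=g(\bar m)+\varepsilon^2\big(\bar mL\psi+\nabla\psi\cdot\pi Q+\Phi\big)+o(\varepsilon^2).$$
Since $\xi L=0$ and $\chi(\cdot,\nu)=0$, we have $\xi(\Phi(\cdot,\nu))=0$. By exponential convergence of both semigroups,
$$\psi(n,\pi)=\int_0^\infty\big(e^{t\bar mL}\Phi(\cdot,\pi e^{tQ})\big)(n)\,dt$$
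is well defined and $C^1$, and it makes the coefficient of $\varepsilon^2$ vanish. Lemma 4.4 and Theorem 3.1 give $\Gamma^{\rm part}=g(\bar m)+o(\varepsilon^2)$.

Let $e_i$ denote the vertices of the simplex. In the same way, for any $\tilde\psi(n,i)$,
$$\mathcal F(\theta+\varepsilon\chi+\varepsilon^2\tilde\psi)(n,i)=g(\bar m)+\varepsilon^2\big((\bar mL+Q)\tilde\psi(n,i)+\Phi(n,e_i)\big)+o(\varepsilon^2).$$
The generator $\bar mL+Q$ is irreducible, with invariant law $\xi\otimes\nu$. We can therefore choose $\tilde\psi$ so that the coefficient of $\varepsilon^2$ is the constant
$$K(s)=\frac{\bar m}2\sum_{n,i}\xi(n)\nu_i\sum_{n'\sim n}H''_{nn'}\big(\chi(n',i)-\chi(n,i)\big)^2.$$
By Lemma 4.4, $\Gamma^{\rm full}=g(\bar m)+\varepsilon^2K(s)+o(\varepsilon^2)$.

As $s\to0$, dominated convergence and (2.4) give
$$\chi(n',i)-\chi(n,i)\to f_i\int_0^\infty\Big((e^{t\bar mL}G\theta)(n')-(e^{t\bar mL}G\theta)(n)\Big)dt=f_i\big(\dot\theta(n')-\dot\theta(n)\big).$$
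By (2.5), $K(s)\to\frac12g''(\bar m)\nu(f^2)$. The second equality in the proposition is Taylor's formula. ∎

**Proof of Lemma 5.3.** By a change of the unit of price, we may assume $b=1$. Consider the closed convex polyhedron of arrays $\theta(n,i)$ defined by
$$D^i_{n-1}\le D^i_n\quad(|n|<N^*),\qquad D^i_n-D^j_n\le\log h\quad(-N^*\le n<N^*).$$
It contains the terminal value $-\ell$. The right-hand side of (5.1) is continuous in time and locally Lipschitz in $\theta$. By Nagumo's theorem [W, §10], the polyhedron is invariant backwards in time if, at each of its points, the backward derivative of every active constraint has the admissible sign. We check the two types of constraint.

*Suppose $D^i_{n-1}=D^i_n$.* Let $u_n^j=\theta(n,j)-\theta(n,i)$. Then
$$\begin{aligned}-\partial_t(D^i_n-D^i_{n-1})={}&\tilde c(n-1)-2\tilde c(n)+\tilde c(n+1)+\sum_{j\ne i}q_{ij}\big(2U_\gamma(u^j_n)-U_\gamma(u^j_{n-1})-U_\gamma(u^j_{n+1})\big)\\&+C_\beta a_i^-\big(e^{-D^i_n}-e^{-D^i_{n+1}}\big)+C_\beta a_i^+\big(e^{D^i_{n-1}}-e^{D^i_{n-2}}\big).\end{aligned}$$
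The function $\tilde c$ is convex, and the last two terms are nonnegative on the polyhedron. Moreover, $2u^j_n-u^j_{n-1}-u^j_{n+1}=D^j_n-D^j_{n-1}\ge0$. Since $U_\gamma$ is increasing and concave, the sum over $j$ is also nonnegative.

*Suppose $D^i_n=D^j_n+\log h$.* Then $D^j_n\le D^l_n\le D^i_n$ for all $l$. So the switching terms contribute a nonpositive amount to $-\partial_tD^i_n$ and a nonnegative amount to $-\partial_tD^j_n$. The terms in $\tilde c$ are the same for both regimes. The remaining contribution to $-\partial_tD_n^i$ is $C_\beta$ times
$$a_i^-\big(e^{-D^i_n}-e^{-D^i_{n+1}}\big)-a_i^+\big(e^{D^i_n}-e^{D^i_{n-1}}\big).$$
Since $D^i_{n\pm1}\le D^j_{n\pm1}+\log h$, this is at most
$$\frac{a_i^-}h\big(e^{-D^j_n}-e^{-D^j_{n+1}}\big)-ha_i^+\big(e^{D^j_n}-e^{D^j_{n-1}}\big).$$
Both brackets are nonnegative, while $a_i^-/h\le a_j^-$ and $ha_i^+\ge a_j^+$. The expression is thus at most the corresponding one for regime $j$. Hence $-\partial_t(D^i_n-D^j_n)\le0$. ∎
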